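# The exact order of the gap between high dimensional Bayes optimal inference and M-estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Advani and Ganguli argued heuristically that, for log-concave signal and noise, a smoothed version of MAP inference attains the minimum mean squared error (MMSE) in high dimensions. For $P$ unknowns, this means that the total squared errors of the two procedures differ by $o(P)$. We determine the true order of the difference for Gaussian measurements, any log-concave prior, and any log-concave likelihood of bounded curvature. The total excess error of their estimator is bounded by a constant, uniformly in $P$. Conversely, unless the model is Gaussian, every convex M-estimator stays a constant distance from the posterior mean with overwhelming probability. This remains true for non-separable losses and regularizers, and after arbitrary tuning over polynomially many candidates. The gap per component between convex M-estimation and Bayesian integration is therefore exactly of order $1/P$.

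## 1 Introduction

Experiments in neuroscience, genomics and imaging often seek $P$ unknown parameters from a comparable number $N$ of measurements. Theory for this regime usually fixes $\alpha=N/P$ and keeps only the leading term of the error, which is proportional to $P$. Two procedures are called equivalent when their leading terms agree. Real data sets are finite, so we ask how accurate such an equivalence is, and where it ends.

Let $s^0\in\mathbb R^P$ have iid components with density $P_s$ and second moment $\rho$. Let $X\in\mathbb R^{N\times P}$ have rows $x_\mu$ and iid $N(0,1/P)$ entries, independent of $s^0$. We observe $X$ and conditionally independent outputs
$$y_\mu\sim p(\cdot\mid x_\mu\cdot s^0),\qquad \mu=1,\dots,N.$$
We assume throughout that:

- $P_s$ is log-concave. It need not be smooth, strongly log-concave, or of full support.
- $p(y|z)$ is a positive density with respect to a $\sigma$-finite measure, and the law of $y$ is not the same for all $z$.
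- $\ell(y,z)=-\log p(y|z)$ is $C^2$ in $z$, with $0\le\ell''\le M$.
- $\alpha$ lies in a fixed interval $[\alpha_0,\alpha_1]\subset(0,\infty)$.

Examples include Laplace, exponential and uniform priors, combined with logistic, probit or additive Gaussian channels. Constants depend only on $P_s,p,\alpha_0,\alpha_1$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

The MMSE estimator is the posterior mean $m=\mathbb E[s^0|X,y]$. The excess error of any other estimator $\tilde s$ is
$$\mathbb E|\tilde s-s^0|^2-\mathbb E|m-s^0|^2=\mathbb E|\tilde s-m|^2 .$$
By a *convex M-estimator* we mean
$$\tilde s=\arg\min_s\big[\tilde{\mathcal L}(y,Xs)+\tilde\sigma(y,s)\big].\tag{1}$$
Here $\tilde{\mathcal L}(y,\cdot)$ and $\tilde\sigma(y,\cdot)$ are closed proper convex functions on $\mathbb R^N$ and $\mathbb R^P$. They may depend on $N$, $P$, the model, and measurably on $y$, but not on $X$. We assume the minimum is almost surely finite and attained, and we break ties by least norm.

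Let $p_b(y|\cdot)$ and $P_{s,1/c}$ be the convolutions of $p(y|\cdot)$ and $P_s$ with centered Gaussians of variances $b$ and $1/c$. The estimator $\hat s$ of [1] minimizes $\mathcal E(s)=\sum_\mu\mathcal L(y_\mu,x_\mu\cdot s)+\sum_i\sigma(s_i)$, where
$$\mathcal L(y,z)=\sup_\eta\Big[-\log p_b(y|\eta)-\frac{(z-\eta)^2}{2b}\Big],\qquad \sigma(s)=\sup_h\Big[-\log P_{s,1/c}(h)-\frac{c(s-h)^2}2\Big].\tag{2}$$
The parameters $(b,c)=(b_*,c_*)$ solve the state evolution equations (5) below. In the notation of [1], $b=\lambda_\eta$ and $1/c=\lambda_h$.

**Theorem 1.** *The minimizer $\hat s$ exists and is unique, and for all $N,P$,*
$$\mathbb E|\hat s-m|^2\le C .$$
*Moreover, $\mathbb E|m-s^0|^2=Pb_*+O(\sqrt P)$.*

Call the model *Gaussian* if $P_s$ is Gaussian and $\ell(y,\cdot)$ is a polynomial of degree at most two for almost every $y$. In that case MAP inference returns $m$ exactly. In every other case the order in Theorem 1 cannot be improved.

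**Theorem 2.** *If the model is not Gaussian, there are $\varepsilon>0$ and constants $C_k$ such that every convex M-estimator satisfies*
$$\Pr\big(|\tilde s-m|<\varepsilon\big)\le C_kP^{-k}\qquad\text{for all }k .$$

By a union bound, any rule that uses $(X,y)$ to choose among polynomially many convex M-estimators has excess error at least $\varepsilon^2/2$ for large $P$. This includes cross-validation over a grid.

### 1.1 Related work and Outline

The smoothing (2) originates in [2] for unregularized regression and was extended in [3, 1]. The limiting MMSE of generalized linear models was proved in [4]. For linear models, [5] characterized when convex penalties attain the error of Bayesian message passing, and [6] extended this to rotationally invariant designs. Optimal losses for classification were studied in [7]. Posterior marginals were identified asymptotically in [8, 9]. These results concern the leading order. In particular, the gaps established in [5, 6] vanish for log-concave priors.

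The closest finite size result we know is [10]. For a linear model with Gaussian noise and a spherical prior, it places the TAP estimator within $O(1)$ of $m$ in probability, by comparison with ridge regression. It leaves other priors and nonquadratic likelihoods open. TAP equations with mean square error $O(1/P)$ per site are also known for the high temperature Sherrington–Kirkpatrick model; see [11]. We know of no earlier lower bound at the scale of Theorem 2. The restriction on $X$ in (1) matters, since under Gaussian noise a penalty that depends on $X$ reproduces $m$ exactly [12].

Several of our tools are borrowed. Deriving TAP equations by Stein's method and Gaussian integration by parts is due to Chatterjee [13]. The variance formula for a divergence is classical; see [14] for its statistical use. Our covariance bound adapts Helffer's coordinatewise use of the Bochner formula [15]. The lower bound combines Gaussian conditioning, as in [16], with a Kac–Rice change of variables. The site dependence of cavity variances, which it exploits, is the basis of adaptive TAP theory [17].

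Section 2 reformulates both estimators. Section 3 proves Theorem 1, and Section 4 proves Theorem 2. Section 5 discusses the scope of the results. The supporting lemmas are proved in the supplementary material (SM).

## 2 Formulations of M-estimation and Bayesian inference at finite size

### 2.1 From M-estimation to scalar posteriors

Consider the densities
$$\pi_{\theta,c}(s)\propto P_s(s)e^{\theta s-cs^2/2},\qquad \nu_{y,\eta,b}(z)\propto p(y|z)e^{-(z-\eta)^2/2b}.$$
Let $f(\theta,c)$ be the mean of $\pi$. Put $G(y,\eta,b)=\partial_\eta\log p_b(y|\eta)$ and $\xi(y,z)=-\ell'(y,z)$. Primes on $f$ and $G$ denote derivatives in $\theta$ and $\eta$.

The first three cumulants of $\pi$ are $f,f',f''$. Those of $\nu$ are $\eta+bG$, $b+b^2G'$ and $b^3G''$. Also $G=\nu(\xi)$. The Brascamp–Lieb [18] and Cramér–Rao inequalities give
$$0<f'<1/c,\qquad (M+1/b)^{-1}\le b+b^2G'\le b.\tag{3}$$
The last inequality is strict unless $\ell(y,\cdot)$ is affine. The non-affine $y$ have positive measure, since otherwise normalization would force $p(\cdot|z)$ to be constant in $z$.

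Legendre duality shows that $\sigma$ is finite exactly on the interior $I$ of the support of $P_s$, and that
$$\begin{aligned}\sigma'(f)&=\theta-cf,&\sigma''(f)&=1/f'-c>0,\\ \mathcal L'(y,\eta+bG)&=-G,&\mathcal L''(y,\eta+bG)&=(b+b^2G')^{-1}-1/b\in[0,M].\end{aligned}\tag{4}$$

Let $S\sim P_s$, $H\sim N(0,\rho-b)$ and $w\sim N(0,1)$ be independent. Set $\Theta=cS+\sqrt c\,w$ and $Z=H+\sqrt b\,w$, and draw $Y\sim p(\cdot|Z)$. The state evolution equations are
$$b=\operatorname{mmse}(c):=\mathbb E(S-f(\Theta,c))^2,\qquad c=\alpha J(b):=\alpha\,\mathbb E\,G(Y,H,b)^2.\tag{5}$$

**Lemma 1** (SM A). *System (5) has a unique solution $(b_*,c_*)$, which stays in a compact subset of $(0,\rho)\times(0,\infty)$. On compact subsets of $(0,\rho]\times(0,\infty)$,*
$$|b-b_*|+|c-c_*|\le C\big(|b-\operatorname{mmse}(c)|+|c-\alpha J(b)|\big).$$

### 2.2 From Bayesian integration to cavity identities

Let $s$ be a posterior sample and $\langle\cdot\rangle$ the posterior average. Covariances are taken under the posterior, and $\bar A=A-\langle A\rangle$. Write
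$$z=Xs,\quad \xi_\mu=\xi(y_\mu,z_\mu),\quad D=\operatorname{diag}\ell''(y_\mu,z_\mu),\quad g=\langle\xi\rangle,\quad u=s-m,\quad \Sigma=\langle uu^T\rangle .$$

We write $A=O_*(a)$ if $\mathbb E\langle|A|^k\rangle\le C_ka^k$ for every $k$, uniformly in $N$, $P$ and site indices. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(P^{-k})$ for every $k$.

Gradients of observables are taken in $X$, at fixed $y$ and $s$, and $\partial_E$ is the derivative in direction $E$. An observable $A(s,X,y)$ is *regular* if it is $C^1$ in $X$, with $A=O_*(1)$ and $|\nabla A|=O_*(\sqrt P)$. Smooth functions of regular observables, with polynomially bounded derivatives, are regular. A *statistic* is an observable that does not involve $s$.

**Lemma 2** (SM B).

*(a) The observables $s_i,z_\mu,\xi_\mu,(X^T\xi)_i$ are regular, and posterior averages of regular observables are regular.*

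*(b) $\|\Sigma\|=O_*(1)$ and $\operatorname{Cov}(\xi)\preceq M$. For unit vectors $e$ that do not involve $s$, both $e\cdot u$ and $e\cdot\bar\xi$ are $O_*(1)$.*

*(c) There are statistics $\hat b,\hat c$, with values in compact subsets of $(0,\rho]$ and $(0,\infty)$ and with gradients $O_*(1)$, such that the following hold up to $O_*(P^{-1/2})$, where $\hat q=\rho-\hat b$:*
$$\frac{u\cdot s}P=\hat b,\qquad \frac{m\cdot s}P=\hat q,\qquad \frac{g\cdot\xi}P=\frac{\operatorname{tr}D-\bar\xi\cdot\xi}P=\hat c .\tag{6}$$

Our error terms will be divergences. Let $\Phi(X,y)$ be a $C^1$ matrix field supported on a fixed row, a fixed column, or the whole matrix. Call $\Phi$ *regular* if $|\Phi|=O_*(1)$ and its Jacobian with respect to those same entries has Frobenius norm $O_*(\sqrt P)$. Set
$$\delta(\Phi)=X\cdot\Phi-P^{-1}\langle\xi^T\Phi s\rangle-P^{-1}\operatorname{div}\Phi .$$
For a statistic $R$, we write $R\approx0$ if $R$ is an average of terms $\delta(\Phi)+O_*(P^{-1/2})$ with $\Phi$ regular. This relation is preserved by sums of boundedly many terms and by averages over sites.

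**Lemma 3** (SM C). *Suppose $R\approx0$. Then:*

1. *$\mathbb ER^2\le C/P$.*
2. *$BR\approx0$ for every regular statistic $B$.*
3. *If $R$ is regular, then $R=O_*(P^{-1/4})$.*

Define the local fields and their means by
$$\zeta_i=(X^T\xi)_i+\hat cs_i,\quad \theta_i=\langle\zeta_i\rangle,\qquad \omega_\mu=z_\mu-\hat b\xi_\mu,\quad \eta_\mu=\langle\omega_\mu\rangle .$$

**Lemma 4** (SM C). *Let $\vartheta$ be a list of boundedly many regular statistics. Let $F$ be $C^1$ in $\vartheta$, and in the second case below also in $z$. Suppose $F$ and these derivatives, evaluated at the indicated arguments, are $O_*(1)$. Then*
$$\operatorname{Cov}\big(\zeta_i,F(s_i,\vartheta)\big)\approx0,\qquad \operatorname{Cov}\big(\omega_\mu,F(y_\mu,z_\mu,\vartheta)\big)\approx\hat b\,\langle\partial_zF\rangle .$$

## 3 A finite size equivalence between Bayesian inference and M-estimation

Lemma 4 says that each posterior marginal nearly satisfies the Stein equation of a scalar posterior. Solving that equation identifies the marginal.

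**Proposition 5.** *For a fixed polynomial $\psi$,*
$$\langle\psi(s_i)\rangle\approx\pi_{\theta_i,\hat c}(\psi),\qquad \langle\psi(z_\mu)\rangle\approx\nu_{y_\mu,\eta_\mu,\hat b}(\psi).$$
*The first relation also holds for bounded measurable $\psi$. In particular, $m_i\approx f(\theta_i,\hat c)$ and $g_\mu\approx G(y_\mu,\eta_\mu,\hat b)$.*

*Proof.* For $\pi=\pi_{\theta,c}$ and $x\in I$, put
$$T(x)=\int_x^\infty(\psi(t)-\pi(\psi))\frac{\pi(t)}{\pi(x)}dt=-\int_{-\infty}^x(\psi(t)-\pi(\psi))\frac{\pi(t)}{\pi(x)}dt .$$
In whichever integral runs away from the mode, $\pi(t)/\pi(x)\le e^{-c(t-x)^2/2}$. Differentiating in $(\theta,c)$ only inserts polynomial factors. So $T$ and its parameter derivatives are polynomially bounded.

Given the other coordinates, $s_i$ has density proportional to $\pi_{\theta_i,\hat c}\,e^{\Psi}$, where $\Psi'=\zeta_i-\theta_i$. Also $(T\pi)'=-(\psi-\pi(\psi))\pi$, and $T\pi$ vanishes at the ends of $I$. Integration by parts and Lemma 4 give
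$$\langle\psi(s_i)\rangle-\pi(\psi)=\operatorname{Cov}(\zeta_i,T)\approx0 .$$

For rows, define $T$ in the same way from $\nu$. It obeys the same bounds by SM A, and
$$\partial_zT=-(\psi-\nu(\psi))+T(\omega_\mu-\eta_\mu)/\hat b .$$
Hence $\hat b\,(\langle\psi\rangle-\nu(\psi))=\operatorname{Cov}(\omega_\mu,T)-\hat b\langle\partial_zT\rangle\approx0$. ∎

The parameters $\hat b,\hat c$ are random, while those in (2) are fixed. To compare them we need the empirical laws of the fields.

**Proposition 6** (SM C). *Let $j\in\{0,1\}$. Take $\Gamma\in\{f,(f'')^2\}$ in the first line and $\Gamma\in\{G,(G'')^2\}$ in the second. Then*
$$\frac1P\sum_i\langle s_i^j\rangle\,\Gamma(\theta_i,\hat c)\approx\mathbb E[S^j\Gamma(\Theta,c)]_{c=\hat c},$$
$$\frac1N\sum_\mu\langle\xi_\mu^j\rangle\,\Gamma(y_\mu,\eta_\mu,\hat b)\approx\mathbb E[\xi(Y,Z)^j\,\Gamma(Y,H,b)]_{b=\hat b}.$$

We also need the optimization problem to be stable.

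**Lemma 7** (SM D). *The objective $\mathcal E$ has a unique minimizer, and $|\hat s|=O_*(P^2)$. For each $K$ there is $\kappa>0$ such that, w.o.p., $\mathcal E$ is $\kappa$-strongly convex on $\{s\in I^P:|s|\le K\sqrt P\}$.*

*Proof of Theorem 1.* Averaging (6) gives $\hat q\approx|m|^2/P$ and $\hat c\approx|g|^2/P$. Replace one factor of $m_i$ or $g_\mu$ using Proposition 5, and apply Proposition 6 with $j=1$. Since $\mathbb E[Sf]=\rho-\operatorname{mmse}$ and $\mathbb E[\xi G]=J$, we get
$$\hat b-\operatorname{mmse}(\hat c)\approx0,\qquad \hat c-\alpha J(\hat b)\approx0 .$$
Both left sides are regular. By Lemmas 1 and 3, for every regular statistic $B$,
$$|B|\big(|\hat b-b_*|+|\hat c-c_*|\big)\ \text{ is } O(P^{-1/2})\text{ in }L^2\text{ and is }O_*(P^{-1/4}).\tag{7}$$
Since $\mathbb E|m-s^0|^2=P\rho-\mathbb E|m|^2$, this proves the expansion of the MMSE.

Now put $\theta^*=X^Tg+c_*m$ and $\eta^*=Xm-b_*g$, and define the residuals
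$$r_s=f(\theta^*,c_*)-m,\qquad r_y=G(y,\eta^*,b_*)-g .$$
By SM A, passing from hatted to starred parameters changes each component by at most a quantity of the form (7). One may take $B=C(1+\theta_i^2+m_i^2)$ for columns and $B=C\langle1+\xi_\mu^2+z_\mu^2\rangle$ for rows. Proposition 5 and Lemma 3 therefore give
$$\mathbb E\big(|r_s|^2+|r_y|^2\big)\le C,\qquad |r_s|+|r_y|=O_*(P^{1/4}).\tag{8}$$

Let $s'=m+r_s$ and $z'=Xm+b_*r_y$. By (4),
$$\sigma'(s')=X^Tg-c_*r_s,\qquad \mathcal L'(y,z')=-g-r_y.\tag{9}$$
The function $\mathcal L'$ is $M$-Lipschitz, and $\|X\|\le C_0$ w.o.p. So w.o.p.
$$|\nabla_s\mathcal E(s')|\le C(|r_s|+|r_y|)\le P^{1/3},\qquad |s'|\le2\sqrt{\rho P}.$$

Apply Lemma 7 with $K=2\sqrt\rho+1$. Along the segment from $s'$ to $\hat s$, the derivative of $\mathcal E$ is nonpositive, and it increases at rate at least $\kappa$ inside the ball. Hence $|\hat s-s'|\le|\nabla_s\mathcal E(s')|/\kappa$. Thus w.o.p.
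$$|\hat s-m|\le C(|r_s|+|r_y|).$$
The exceptional event contributes $O(1)$ to the second moment, because $|\hat s-m|=O_*(P^2)$. Now use (8). ∎

## 4 Determining the smallest possible gap via Gaussian conditioning

An M-estimator depends on $X$ only through the two matrix–vector products in its optimality condition. The posterior mean also responds to the lengths of the rows and columns of $X$, through the skewness of its marginals. We prove Theorem 2 by varying these lengths while holding the M-estimator fixed.

### 4.1 From an M-estimator to a conditional law

It suffices to treat smooth convex $\tilde{\mathcal L}$ and smooth strongly convex $\tilde\sigma$, with a term $-a\cdot s$ added to (1), where $a$ is an independent nondegenerate Gaussian vector. To reduce to this case, add a ridge term, take Moreau envelopes, mollify, and add the linear term. Removing these modifications in reverse order recovers $\tilde s$ almost surely. Our constants do not depend on the estimator, so Fatou's lemma passes the bound for the open ball to the limit.

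Put $\tilde g=\nabla_z\tilde{\mathcal L}(y,X\tilde s)$ and $g'=-\mathcal L'(y,X\tilde s)$. Let $\Pi_R$ and $\Pi_L$ be the orthogonal projections onto $\{s^0,\tilde s\}^\perp$ and $\{\tilde g,g'\}^\perp$. Define
$$W=\Pi_LX\Pi_R,\qquad \mathcal F=(s^0,y,\tilde s,X-W).$$

For fixed $(X,y)$, the map $\tilde s\mapsto a=X^T\tilde g+\nabla_s\tilde\sigma(y,\tilde s)$ is a diffeomorphism. Its Jacobian determinant is
$$\det\big(\nabla_s^2\tilde\sigma+X^T(\nabla_z^2\tilde{\mathcal L})X\big).\tag{10}$$
Given $(s^0,Xs^0,y)$, the joint density of $(X,\tilde s)$ is therefore the product of a Gaussian density for $X$, the density of $a$, and (10).

Condition successively on $\tilde s$, on $X\tilde s$, and on $(X^T\tilde g,X^Tg')$. This fixes $\mathcal F$, both projections, both Hessians, and $a$. Consequently, given $\mathcal F$, the matrix $W$ has a density $\Lambda(W)$ proportional to (10). The reference measure is the centered Gaussian $\gamma$ of variance $1/P$ on $\{W:W=\Pi_LW\Pi_R\}$.

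**Lemma 8** (SM E). *Uniformly in the estimator and in $\mathcal F$, $\ \mathbb E_\gamma\Lambda^2+\mathbb E_\gamma\Lambda^{-1/20}\le CP^2$.*

Let $\mathbb Q$ be the law that keeps the distribution of $\mathcal F$ but draws $W$ from $\gamma$. Hölder's inequality gives
$$\Pr(A)\le CP\,\mathbb Q(A)^{1/2},\qquad \mathbb E_{\mathbb Q}|B|\le CP^2(\mathbb E|B|^{21})^{1/21}.\tag{11}$$
So the two laws have the same events of overwhelming probability, and polynomial moment bounds pass to $\mathbb Q$.

### 4.2 The response of the posterior mean

If $P_s$ is not Gaussian, let the index $j$ run over columns $i$, and set
$$\Delta_i=(m-\tilde s)_i,\qquad v_i=We_ie_i^T\Pi_R,\qquad \beta_i=-f''\big((X^Tg'+c_*\tilde s)_i,c_*\big).$$
Otherwise let $j$ run over rows $\mu$, and set
$$\Delta_\mu=x_\mu\cdot(m-\tilde s),\qquad v_\mu=\Pi_Le_\mu e_\mu^TW,\qquad \beta_\mu=G''\big(y_\mu,(X\tilde s-b_*g')_\mu,b_*\big).$$
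The weights $\beta_j$ are bounded and determined by $\mathcal F$. The fields $v_j$ move $W$ at fixed $\mathcal F$. We claim that for some $\kappa_0>0$, w.o.p.,
$$|m-\tilde s|\le1\quad\Longrightarrow\quad\mathcal T:=\sum_j\beta_j\,\partial_{v_j}\Delta_j\ge\kappa_0P.\tag{12}$$

Work under the true law, on the event $|m-\tilde s|\le1$. There $|\Pi_Rm|\le1$, and (8) and (9) give $|\Pi_Lg|\le|g-g'|=O_*(P^{1/4})$. Both projections have corank at most two, so Lemma 2(b) yields
$$|\Pi_Rs-u|+|Ws-\bar z|=O_*(1),\qquad |\Pi_L\xi-\bar\xi|+|W^T\xi-X^T\bar\xi|=O_*(P^{1/4}).$$
Differentiating the posterior gives
$$\partial_{v_i}\Delta_i=\langle u_i(W^T\xi)_i(\Pi_Rs)_i\rangle,$$
$$\partial_{v_\mu}\Delta_\mu=\langle\bar z_\mu(\Pi_L\xi)_\mu(Ws)_\mu\rangle+(\Pi_L)_{\mu\mu}\big(W(m-\tilde s)\big)_\mu .$$
By Cauchy–Schwarz, replacing these by $\operatorname{Cov}((X^T\xi)_i,u_i^2)$ and $\operatorname{Cov}(\xi_\mu,\bar z_\mu^2)$ changes $\mathcal T$ by $O_*(P^{3/4})$. Lemma 4 and Proposition 5 give
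$$\operatorname{Cov}((X^T\xi)_i,u_i^2)\approx-\hat c\langle u_i^3\rangle\approx-\hat cf''(\theta_i,\hat c),$$
$$\operatorname{Cov}(\xi_\mu,\bar z_\mu^2)\approx\langle\bar z_\mu^3\rangle/\hat b\approx\hat b^2G''(y_\mu,\eta_\mu,\hat b).$$
All terms here are regular, so the errors are $O_*(P^{-1/4})$.

By (7), the vectors inside $\beta$ are within $O_*(P^{1/4})$ of $\theta$ and $\eta$ respectively. Proposition 6 with $j=0$ now shows that, up to $O_*(P^{-1/4})$,
$$\mathcal T/P=c_*\,\mathbb Ef''(\Theta,c_*)^2\quad\text{or}\quad \mathcal T/P=b_*^2\,\mathbb EG''(Y,H,b_*)^2 .$$

The first constant vanishes only if $\pi$, and hence $P_s$, is Gaussian. Since $b_*<\rho$, the second vanishes only if $\nu$ is Gaussian for almost every $y$, that is, if $\ell(y,\cdot)$ has degree at most two. So the relevant constant is positive, uniformly in $\alpha$ by compactness. This proves (12).

### 4.3 From response to separation

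Let $v=\sum_j\beta_j\Delta_jv_j$ and $d_j=P\,W\cdot v_j-\operatorname{div}_Wv_j$. Explicitly,
$$d_i=P|We_i|^2-(\Pi_R)_{ii}\operatorname{tr}\Pi_L,\qquad d_\mu=P|W^Te_\mu|^2-(\Pi_L)_{\mu\mu}\operatorname{tr}\Pi_R .$$
Without the projections, these would be independent centered chi-square variables, forming a vector of norm at most $CP$ w.o.p. The projections change $X^TX$ and $XX^T$ by matrices of bounded rank and norm at most $2\|X\|^2$. They change the vector of subtracted terms by $O(P)$ in norm. Hence $|d|\le CP$ w.o.p.

Fix $\varepsilon\le1/2$ so small that, w.o.p., $|m-\tilde s|\le2\varepsilon$ implies $|\sum_j\beta_j\Delta_jd_j|\le\kappa_0P/2$.

For $\varepsilon\le r<r'\le2\varepsilon$, let $\chi\in[0,1]$ be a smooth function of $|m-\tilde s|^2$ that equals one up to radius $r$ and vanishes beyond $r'$. Gaussian integration by parts in $W$ gives
$$\mathbb E_{\mathbb Q}\Big[\chi\Big(\mathcal T-\sum_j\beta_j\Delta_jd_j\Big)\Big]=-\mathbb E_{\mathbb Q}\,\partial_v\chi .$$
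All terms have polynomially bounded moments by (11), which justifies the identity.

On the support of $\chi$ we have $|v|=O_*(1)$. By Lemma 2(b) and inequality (16) of the SM, we also have there
$$\big|\nabla|m-\tilde s|^2\big|=2\big|\operatorname{Cov}\big((m-\tilde s)\cdot u,\xi s^T\big)\big|=O_*(\sqrt P).$$
So $|\partial_v\chi|\le P^{2/3}\mathbf 1\{|m-\tilde s|\le r'\}$ w.o.p. Together with (12), this gives, for every $k$,
$$\mathbb Q(|m-\tilde s|\le r)\le CP^{-1/3}\,\mathbb Q(|m-\tilde s|\le r')+C_{k,r,r'}P^{-k}.$$
Iterating through $3k$ equal steps from $\varepsilon$ to $2\varepsilon$ yields $\mathbb Q(|m-\tilde s|\le\varepsilon)\le C_kP^{-k}$. The first inequality in (11) completes the proof of Theorem 2. ∎

## 5 Discussion

For a non-Gaussian model and large $P$, the smallest total excess error of a convex M-estimator lies between two positive constants. The separable estimator (2), with two deterministic smoothing parameters, already attains this order. Neither non-separability nor tuning over polynomially many candidates improves the order.

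We use one restriction absent from the heuristic argument of [1]: the log-likelihood must be $C^2$ with bounded curvature. This covers the logistic–Laplace example studied there, but excludes Laplace noise, Poisson outputs and noiseless threshold channels. We have not treated those channels or non-Gaussian designs. The constants in the two theorems also do not match, and the limiting value of the gap remains open.

## Supplementary material

### A Scalar estimates and proof of Lemma 1

Bounded curvature gives $p(y|z+t)\ge p(y|z)e^{t\xi-Mt^2/2}$. Integrating over $y$ shows that $\mathbb E[e^{t\xi}|z]\le e^{Mt^2/2}$. Differentiating $\int p=1$, with domination from $p(y|z+t)\le p(y|z)e^{t\xi}$, gives $\mathbb E[\xi|z]=0$ and $\mathbb E[\xi^2-\ell''|z]=0$.

An unbounded log-concave function on $\mathbb R$ tends to infinity at one end. By Fatou's lemma, $p(y|\cdot)$ is therefore bounded outside a null set of $y$, which we discard. Every observable we use is, with its gradient, polynomially bounded in $s$, locally uniformly in $X$. We may thus differentiate under $\langle\cdot\rangle$.

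Let $b,c$ range over compact subsets of $(0,\infty)$. Strong log-concavity bounds each cumulant of $\pi$ and $\nu$ of order at least two. So $f',f'',\dots$ and $G',G'',\dots$ are bounded. Moreover,
$$\partial_cf=-\tfrac12f''-ff',\qquad \partial_bG=\tfrac12G''+GG',$$
$$|f|\le C(1+|\theta|),\qquad |G|\le|\xi(y,\eta)|+M\sqrt b .$$
The last bound holds because $|G-\xi(y,\eta+bG)|\le M\sqrt b$ and $\xi$ is nonincreasing. It follows that all derivatives of $f$ are polynomially bounded in $\theta$. Likewise, for any $z$, all derivatives of $G$ are polynomially bounded in $(\eta,z,\xi(y,z))$.

We have $\operatorname{mmse}=\mathbb Ef'$ and $\frac d{dc}\operatorname{mmse}=-\mathbb E(f')^2$ [19]. The Fisher identity gives $J=-\mathbb EG'\in(0,M]$.

Let $h=\phi_{\rho-b}(\eta)p_b(y|\eta)$ be the density of $(H,Y)$, where $\phi_v$ is the $N(0,v)$ density. The heat equation gives $\partial_bh=(Gh)'-h''/2$. Hence
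$$\frac{dJ}{db}=\int\big[GG''+2G^2G'-2G^2G'-(GG')'\big]h=-\mathbb E(G')^2 .$$

By (3), the log-log slope of $\operatorname{mmse}$ lies in $(-1,0)$, and that of $J$ lies in $[-1,0]$. Also $\alpha J(b)$ stays in $[\alpha_0J(\rho),\alpha_1M]$. So $b\mapsto\operatorname{mmse}(\alpha J(b))$ is a uniform contraction in $\log b$, with range in a compact subset of $(0,\rho)$. Lemma 1 follows. ∎

### B Proof of Lemma 2

**Moments.** By Bayes' rule, $(X,y,s)$ has the law of $(X,y,s^0)$. Standard Gaussian bounds give $\|X\|=O_*(1)$, and $\|X\|\le C_0$ w.o.p. By SM A, the variables $s_i,z_\mu,\xi_\mu,(X^T\xi)_i$ are $O_*(1)$. Direct differentiation then shows that they are regular. Moment inequalities for independent sums give
$$|s|^2-P\rho=O_*(\sqrt P),\qquad \operatorname{tr}D-|\xi|^2=O_*(\sqrt P).\tag{13}$$

More generally, let $t$ range over a compact interval. If $\varphi$ and $\partial_t\varphi$ are polynomially bounded in $s$, or in $(z,\xi)$, then
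$$\begin{aligned}\sup_t\Big|\frac1P\sum_i\varphi(s_i,t)-\mathbb E\varphi(S,t)\Big|&=O_*(P^{-1/2}),\\ \sup_t\Big|\frac1N\sum_\mu\varphi(y_\mu,z_\mu,t)-\mathbb E\varphi(Y,Z,t)\Big|&=O_*(P^{-1/2}).\end{aligned}\tag{14}$$
To see this, bound the supremum by the value at one point plus the integral of the absolute derivative. For rows, condition on $s$. The rows are then iid with $z_\mu\sim N(0,|s|^2/P)$, and their mean is Lipschitz in this variance near $\rho$.

**A restricted eigenvalue bound.** For each $p_0\in(0,1)$ there are $\epsilon_0,\kappa>0$ such that, w.o.p.,
$$|v_{\mathcal J}|^2+|(Xv)_{\mathcal I}|^2\ge\kappa|v|^2\quad\text{for all }v,\ |\mathcal I|\ge p_0N,\ |\mathcal J|\ge(1-\epsilon_0)P.\tag{15}$$

For a fixed set $\mathcal I$ and unit vector $v$, we have $\Pr(|(Xv)_{\mathcal I}|\le2t)\le(Ct)^{p_0N}\le8^{-N}$ when $t$ is small. When $\epsilon_0$ is small, the $\epsilon_0P$-sparse unit vectors have a $t/C_0$-net of size at most $2^N$. A union bound over this net and over $\mathcal I$ gives $|(Xv)_{\mathcal I}|\ge t|v|$ for all such sparse $v$. For general $v$, we then have $|(Xv)_{\mathcal I}|\ge t|v_{\mathcal J^c}|-C_0|v_{\mathcal J}|$, which implies (15).

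**The covariance of $s$.** We use two published facts about a density $e^{-U}$ with $U$ convex and $C^2$. Let $L=\Delta_s-\nabla_sU\cdot\nabla_s$.

- The functions $L\phi$, $\phi\in C_c^\infty$, are dense in the mean zero subspace of $L^2$ [20].
- The Poincaré constant is at most a universal constant times the trace of the covariance [21].

Choose $p_0,\kappa_1>0$ with $\Pr(\ell''(Y,Z)\ge\kappa_1)\ge2p_0$. Let $\mathcal G$ be the set of $s$ for which $|s|^2+|X^T\xi|^2\le C_1P$ and at least $p_0N$ diagonal entries of $D$ are at least $\kappa_1$. For large $C_1$, (13) and (14) show that $s\in\mathcal G$ w.o.p.

Fix data satisfying (15) and $\|X\|\le C_0$. First suppose $P_s=e^{-V}$ with $V$ smooth, and let $t_0$ minimize $V$. Take $R$ large enough that $[-R,R]$ contains the interval $A=\{V\le V(t_0)+1\}$ and $C_1/R^2\le\epsilon_0$.

Let $\psi$ be any smooth function. Since $\int_AV''\ge1/|A|$, we have $\min_A\psi^2\le|A|\int_AV''\psi^2$. Hence
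$$\psi(t_0)^2e^{-V(t_0)}\le C\int_A(\psi'^2+V''\psi^2)e^{-V}.$$
The density decreases away from $t_0$, so for $|t|\le R$,
$$(\psi(t)-\psi(t_0))^2e^{-V(t)}\le2R\int_{-R}^R\psi'^2e^{-V}.$$
Together these give
$$\int_{-R}^R\psi^2e^{-V}\le C\int_{-R}^R(\psi'^2+V''\psi^2)e^{-V}.$$

Along the $i$th coordinate line, the log-likelihood has derivative $(X^T\xi)_i$ and second derivative bounded by $MC_0^2$. Suppose the line contains a point with $|s_i|\le R$ and $|(X^T\xi)_i|\le R$. Then the log-likelihood has bounded oscillation on $[-R,R]$, so the last inequality also holds for the conditional law on that line. Bochner's formula and (15) now give
$$\langle(L\phi)^2\rangle\ge\sum_i\big\langle(\partial_i^2\phi)^2+V''(s_i)(\partial_i\phi)^2\big\rangle+\big\langle|D^{1/2}X\nabla_s\phi|^2\big\rangle\ge\kappa'\big\langle|\nabla_s\phi|^2\mathbf 1_{\mathcal G}\big\rangle .$$
The Poincaré bound also gives $\langle|\nabla_s\phi|^2\rangle\le C\langle|s|^2\rangle\langle(L\phi)^2\rangle$.

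For a unit vector $e$, let $-L\phi\to e\cdot u$ in $L^2$. Then $\langle e\cdot\nabla_s\phi\rangle\to e^T\Sigma e$. Splitting this average over $\mathcal G$ and $\mathcal G^c$ and applying Cauchy–Schwarz yields
$$\|\Sigma\|\le C+C\langle|s|^2\rangle\langle\mathbf 1_{\mathcal G^c}\rangle .$$

For general $P_s$, convolve with a narrow Gaussian and pass to the limit at fixed data. The constants are uniform, because the interval $A$ is bounded in terms of the mean and variance. On exceptional data, use $\|\Sigma\|\le\langle|s|^2\rangle$. Thus $\|\Sigma\|=O_*(1)$. Moment comparison for log-concave variables gives $e\cdot u=O_*(1)$.

**The covariance of $\xi$.** By Prékopa's theorem [18],
$$\mathcal Z(t)=\int\prod_\mu p(y_\mu|z_\mu+t_\mu)\prod_iP_s(s_i)\,ds$$
is log-concave. Therefore
$$\langle e^{t\cdot\xi}\rangle\le e^{M|t|^2/2}\mathcal Z(t)/\mathcal Z(0)\le e^{t\cdot g+M|t|^2/2}.$$
This completes (b).

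**Gradients.** We have $\nabla\langle A\rangle=\langle\nabla A\rangle+\operatorname{Cov}(A,\xi s^T)$. For random vectors, $|\langle ab^T\rangle|^2\le\|\langle aa^T\rangle\|\,\langle|b|^2\rangle$. Writing $\xi=\bar\xi+g$ gives
$$|\operatorname{Cov}(A,\xi s^T)|\le\sqrt M\langle\bar A^2|s|^2\rangle^{1/2}+|g|\,\|\Sigma\|^{1/2}\langle\bar A^2\rangle^{1/2}.\tag{16}$$
This is $O_*(\sqrt P)$ when $A=O_*(1)$, which completes (a).

**Order parameters.** Put $b^\circ=\rho-|m|^2/P$ and $c^\circ=|g|^2/P$. By (13) and (b), these satisfy (6). Their gradients are $O_*(1)$, by (16) applied to $m\cdot u$ and $g\cdot\bar\xi$ and the bound $|\langle Dgs^T\rangle|=O_*(P)$. Clearly $b^\circ\le\rho$, and $c^\circ\le C$ w.o.p.

For a lower bound on $c^\circ$, take $\varphi(y)=\operatorname{sign}G(y,0,\rho)$. By (14),
$$N^{-1}\sum_\mu\varphi(y_\mu)g_\mu=\mathbb E|G(Y,0,\rho)|+O_*(P^{-1/2}).$$
The constant is positive because $J(\rho)>0$. So $c^\circ$ is bounded below w.o.p.

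For $b^\circ$, take a smooth probability density $h$ compactly supported in $I$, and put
$$B_i=\frac{h'(s_i)+h(s_i)(X^T\xi)_i}{P_s(s_i)} .$$
Integration by parts and (14) give
$$-\langle u\cdot B\rangle=\sum_i\langle h(s_i)/P_s(s_i)\rangle=P+O_*(\sqrt P).$$
Since $\langle|B|^2\rangle\le CP$ w.o.p., the quantity $\operatorname{tr}\Sigma/P=b^\circ+O_*(P^{-1/2})$ is bounded below w.o.p.

Define $\hat b,\hat c$ as smooth truncations of $b^\circ,c^\circ$ that leave them unchanged on these ranges. This proves (c). ∎

### C Integration by parts in the design

**Proof of Lemma 3.** Given $y$, the matrix $X$ has density proportional to $e^{-U}$, where $U=P|X|^2/2-\log\mathcal Z(0)$. Since $P\delta(\Phi)=\nabla U\cdot\Phi-\operatorname{div}\Phi$, integration by parts gives
$$\mathbb E[B\delta(\Phi)]=P^{-1}\mathbb E\,\partial_\Phi B,\qquad \mathbb E\,\delta(\Phi)^2=P^{-2}\,\mathbb E\big[\nabla^2U(\Phi,\Phi)+\operatorname{tr}\big((\nabla\Phi)^2\big)\big].$$
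These hold first for smooth compactly supported fields, and then by mollification and cutoff.

We have $\nabla^2U(\Phi,\Phi)\le(P+M\langle|s|^2\rangle)|\Phi|^2$. The trace involves only derivatives in the entries supporting $\Phi$. This proves item 1.

Item 2 follows from $B\delta(\Phi)=\delta(B\Phi)+P^{-1}\partial_\Phi B$, since $B\Phi$ is regular.

For item 3, take $B=R^{k-1}$ with $k$ even. This gives $\mathbb ER^k=\mathbb E[R^{k-2}O_*(P^{-1/2})]$, and Hölder's inequality concludes. ∎

**Proof of Lemma 4.** For a column, take $\Phi=\operatorname{Cov}(\xi,F)e_i^T$. Its Jacobian in column $i$ is
$$-\langle Ds_i\bar F\rangle+\langle\bar\xi\,\partial_\vartheta F\rangle(\nabla_{Xe_i}\vartheta)^T+\langle\bar\xi\xi^Ts_i\bar F\rangle-\langle\bar\xi\bar F\rangle\langle\xi s_i\rangle^T .$$
By Lemma 2(b) and the inequality preceding (16), $|\Phi|=O_*(1)$ and each term has Frobenius norm $O_*(\sqrt P)$.

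The second and fourth terms have bounded rank, so their traces are $O_*(\sqrt P)$. By (6), the other two have total trace $-P\hat c\operatorname{Cov}(s_i,F)+O_*(\sqrt P)$. Also $\langle\xi^T\Phi s\rangle=O_*(\sqrt P)$. Hence
$$\delta(\Phi)=\operatorname{Cov}(\zeta_i,F)+O_*(P^{-1/2}).$$

For a row, take $\Phi=e_\mu\operatorname{Cov}(s,F)^T$. Its Jacobian in row $\mu$ is
$$\langle us^T(\partial_zF+\xi_\mu\bar F)\rangle+\langle u\,\partial_\vartheta F\rangle(\nabla_{x_\mu}\vartheta)^T-\langle u\bar F\rangle\langle\xi_\mu s\rangle^T .$$
The same bounds apply, and the trace is $P\hat b\,[\langle\partial_zF\rangle+\operatorname{Cov}(\xi_\mu,F)]+O_*(\sqrt P)$. Hence
$$\delta(\Phi)=\operatorname{Cov}(\omega_\mu,F)-\hat b\langle\partial_zF\rangle+O_*(P^{-1/2}).\qquad∎$$

**Proof of Proposition 6.** For $v\ge0$, the function
$$K(x;x_0,v)=\int_0^1\mathbb E\,\Gamma'\big(x_0+t(x-x_0)+\sqrt{v(1-t^2)}\,w\big)\,dt$$
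solves the Gaussian Stein equation
$$(x-x_0)K-v\,\partial_xK=\Gamma(x)-\mathbb E\,\Gamma(x_0+\sqrt v\,w).\tag{17}$$
By SM A and the heat equation, all its derivatives are polynomially bounded, including at $v=0$.

*Columns.* Put $F_i=s_i^jK(\theta_i;\hat cs_i,\hat c)$ and $a_i=\langle F_i\rangle$. The field $\Phi=ga^T/P$ is regular by Lemma 2(a). With $E_i=ge_i^T$,
$$P\operatorname{div}\Phi=\sum_i\Big[a_i\sum_\mu\partial_{X_{\mu i}}g_\mu+\partial_{E_i}a_i\Big].$$
Using (6), Lemma 4 and $\partial_{E_i}\hat c=O_*(\sqrt P)$, we find
$$\begin{aligned}P^{-1}\textstyle\sum_\mu\partial_{X_{\mu i}}g_\mu&=P^{-1}\langle(\bar\xi\cdot\xi-\operatorname{tr}D)s_i\rangle\approx-\hat cm_i,\\ P^{-1}\partial_{E_i}\theta_i&\approx\hat c+\hat c\operatorname{Cov}(\zeta_i,s_i)\approx\hat c,\\ P^{-1}\partial_{E_i}a_i&\approx\hat c\operatorname{Cov}(F_i,s_i)+\hat c\langle\partial_\theta F_i\rangle .\end{aligned}$$
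In $\delta(\Phi)$, the contribution of the first line cancels that of $P^{-1}\langle\xi^T\Phi s\rangle\approx\hat c\,a\cdot m/P$. So $\delta(\Phi)\approx0$ reads
$$\frac1P\sum_i\big\langle(\theta_i-\hat cs_i)F_i-\hat c\,\partial_\theta F_i\big\rangle\approx0 .$$
Now apply (17) and (14).

*Rows.* Put $F_\mu=\xi_\mu^jK(\eta_\mu;\hat qz_\mu/\rho,\hat q\hat b/\rho)$ and $a_\mu=\langle F_\mu\rangle$. Take $\Phi=am^T/P$ and $E_\mu=e_\mu m^T$. In the same way,
$$\begin{aligned}P^{-1}\textstyle\sum_i\partial_{X_{\mu i}}m_i&=P^{-1}\langle(u\cdot s)\xi_\mu\rangle\approx\hat bg_\mu,\\ P^{-1}\partial_{E_\mu}\eta_\mu&\approx\hat q\,\big[1+\hat b\langle D_{\mu\mu}\rangle+\operatorname{Cov}(\omega_\mu,\xi_\mu)\big]\approx\hat q,\\ P^{-1}\partial_{E_\mu}a_\mu&\approx\hat q\,\big[\langle\partial_zF_\mu\rangle+\operatorname{Cov}(F_\mu,\xi_\mu)+\langle\partial_\eta F_\mu\rangle\big]\\&\approx\hat q\,\big[\operatorname{Cov}(F_\mu,z_\mu)/\hat b+\langle\partial_\eta F_\mu\rangle\big].\end{aligned}$$
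Here Lemma 4 is applied to $\xi_\mu$ and to $F_\mu$. Also $P^{-1}\langle\xi^T\Phi s\rangle\approx\hat q\,a\cdot g/P$. Substitute $g_\mu=(\langle z_\mu\rangle-\eta_\mu)/\hat b$ into $\delta(\Phi)\approx0$ and multiply by $\hat b/(\alpha\rho)$. This gives
$$\frac1N\sum_\mu\Big\langle\Big(\eta_\mu-\frac{\hat qz_\mu}\rho\Big)F_\mu-\frac{\hat q\hat b}\rho\,\partial_\eta F_\mu\Big\rangle\approx0 .$$
The law of $H$ given $Z$ is $N(qZ/\rho,qb/\rho)$, with $q=\rho-b$. So (17) and (14) finish the proof. ∎

### D Proof of Lemma 7

Taking $h=s$ and $\eta=z$ in (2) gives $\sigma(s)\ge\kappa|s|-C$ and $\mathcal L\ge-\log p_b$. The Gibbs variational principle, with trial law $N(z,b)$, gives $\mathcal L\le\ell+Mb/2$.

Let $z^0=Xs^0$ and
$$B_\mu=\int\frac{p(y_\mu|t)\,dt}{p(y_\mu|z^0_\mu)\,(1+(t-z^0_\mu)^2)} .$$
Its mean is a universal constant, so $\log_+B_\mu=O_*(1)$. Moreover,
$$p_b(y_\mu|z)\le CB_\mu\,p(y_\mu|z^0_\mu)\big(1+(z-z^0_\mu)^2\big).$$
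So $\mathcal E$ is coercive. It is also closed and strictly convex, and hence has a unique minimizer. Comparing $\hat s$ with the constant vector at the prior mean gives
$$\kappa|\hat s|\le O_*(P)+2N\log(1+\|X\|\,|\hat s|).$$
Therefore $|\hat s|=O_*(P^2)$.

For strong convexity, let $4p_0$ be the probability that $\ell(Y,\cdot)$ is not affine, and take $\epsilon_0$ from (15). Suppose $\|X\|\le C_0$. For large $R$, every $s$ with $|s|\le K\sqrt P$ has at most $\epsilon_0P$ coordinates, and at most $p_0N$ values $x_\mu\cdot s$, outside $[-R,R]$.

On $I\cap[-R,R]$, the function $\sigma''$ is bounded below by a positive constant. This follows from (4) and the fact that $f'\to0$ as $f$ approaches a finite endpoint of $I$.

By (3) and (4), there is $\kappa_1>0$ with
$$\Pr\Big(\min_{|z|\le R}\mathcal L''(Y,z)\ge\kappa_1\Big)\ge3p_0,$$
uniformly over the compact range of $b_*$. By (14), at least $2p_0N$ rows have this property w.o.p. Inequality (15) now bounds the Hessian of $\mathcal E$ below throughout the ball. ∎

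### E Proof of Lemma 8

Diagonalize both Hessians in (10) and apply the Cauchy–Binet formula. This writes $\Lambda$ as a convex combination of functions $q^2/\mathbb E_\gamma q^2$. Here $q=\det(U^TXV)$, and $U,V$ have $k\le P$ orthonormal columns determined by $\mathcal F$.

For a random variable $A$, put
$$\mathcal M_t(A)=\mathbb E\big(A^2/\mathbb EA^2\big)^t,\qquad t\in\{2,-1/20\}.$$
This quantity is at least one and is multiplicative over independent factors. By convexity of $x^t$, it suffices to show $\mathcal M_t(q)\le CP^2$.

For a nonzero polynomial $Q$ of degree at most 8 in Gaussian variables, $\mathcal M_t(Q)\le C$. For $t=2$ this is hypercontractivity. For $t=-1/20$ it follows from the Carbery–Wright inequality $\Pr(|Q|\le x\|Q\|_{L^2})\le Cx^{1/8}$ [22]. This settles $k\le4$.

Let $k>4$. The conditions $\Pi_Rv=v$ and $(X-W)v=0$ have total codimension at most four. Rotate $V$ so that its first $k-4$ columns satisfy them. Up to sign,
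$$q=\det[\,AO,\ B\,],$$
where $A$ is a fixed $k\times k$ matrix, $O$ is a standard Gaussian $k\times(k-4)$ matrix, and $B$ is an independent Gaussian $k\times4$ matrix, possibly noncentered.

By Gram–Schmidt, the volume spanned by the columns of $O$ is a product $\chi_5\cdots\chi_k$ of independent chi variables, independent of their span. So $|q|=\chi_5\cdots\chi_k\,|q_0|$. The independent factor $q_0$ has degree four in $B$ and is linear in the unit $(k-4)$-vector of that span.

By Hodge duality, $q_0$ is linear in the unit 4-vector of the orthogonal complement, which is a uniformly random 4-plane. Realize this plane as the span of four Gaussian vectors. Multiplying $q_0$ by their volume, which is independent of $q_0$, produces a Gaussian polynomial of degree at most 8. Hence $\mathcal M_t(q_0)\le C$.

Finally, $\mathcal M_t(\chi_j)\le j/(j-2)$ for both values of $t$, and $\prod_{j=5}^kj/(j-2)\le k^2$. ∎
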